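# A short proof of Elfving's theorem for heteroscedastic regression

Claude

*Autonomous unpublished manuscript*

Dette and Holland-Letz [*Ann. Statist.* **37** (2009) 4088–4103] described the $c$-optimal designs of a model whose pointwise information has arbitrary rank in terms of the boundary of a convex hull of ellipsoids. We deduce their theorem from one linear equation by expanding two squares. The proof needs no equivalence theorem, supporting hyperplane or Gauss–Markov theorem. It covers singular designs and arbitrary design spaces, and the Elfving set need not be closed or bounded. Two examples illustrate the argument and the meaning of the boundary condition.

*AMS subject classification.* 62K05.

*Key words and phrases.* $c$-optimal design, Elfving's theorem, heteroscedastic regression, multiresponse experiments.

**1. Introduction.** A design is $c$-optimal if it estimates a given linear combination $c^T\theta$ of the parameters with the smallest possible variance. Elfving (1952) showed that such designs can be read off from the point at which the ray through $c$ leaves the convex hull of the regression vectors and their negatives [for later treatments, see Pukelsheim (1981), Pukelsheim (1993), Chapter 2, and Studden (2005)]. His result concerns observations whose information matrix has rank one. Higher rank occurs when the variance also carries information about $\theta$ [see Atkinson and Cook (1995)], or when a trial yields several responses.

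The extension to higher rank was obtained independently by Dette and Holland-Letz (2009), Theorem 3.3, and Sagnol (2011), Theorem 3.1. The first proof starts from a general equivalence theorem [Pukelsheim (1993), Theorem 7.19] and passes between generalized inverses and supporting hyperplanes. The second, which is the simplest known to us and the closest to the present note, follows Elfving's own approach on a compact design space. It uses the Gauss–Markov theorem for a possibly singular multiresponse model to write the criterion as a minimum over linear unbiased estimators. The variance of each estimator is bounded by the Cauchy–Schwarz inequality, and this bound is compared with the last point of the Elfving set on the ray. Finally, the pairs of designs and estimators giving equality in both steps are determined.

Here we attach to each design a single vector $d$, which exists whether or not $c^T\theta$ is estimable, and obtain the theorem from two identities. The first, (3.3), gives estimability and the upper bound on the variance together. The second, (3.4), gives the lower bound and its equality case together. There is no auxiliary linear model and no optimization over estimators, and the ray is not required to have a last point in the Elfving set. The splitting of coefficients into lengths and directions in (3.4) is Elfving's idea, in the vector form used by Sagnol, and the two sums of squares are the familiar remainders in the Cauchy–Schwarz inequality. Our contribution is to reduce the whole proof to these two identities.

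Section 2 fixes the notation and introduces the vector $d$. The theorem is proved in Section 3, and Section 4 contains the examples.

**2. Locally $c$-optimal designs for information of arbitrary rank.** Let $\mathcal X$ be any nonempty set. The parameter $\theta\in\mathbb R^p$ is held at a nominal value, as in Chernoff (1953), and is mostly dropped from the notation. Suppose that the information at $x\in\mathcal X$ is

$$I(x)=\sum_{\ell=1}^k f_\ell(x)f_\ell^T(x)=F(x)F^T(x),\qquad F(x)=(f_1(x),\dots,f_k(x))\in\mathbb R^{p\times k}. \tag{2.1}$$

No regularity of $F$ is assumed. A normal response with mean $\mu(x,\theta)$ and variance $\sigma^2(x,\theta)$ corresponds to $k=2$ and

$$f_1=\frac{\nabla_\theta\mu}{\sigma},\qquad f_2=\frac{\nabla_\theta\sigma^2}{\sqrt2\,\sigma^2}. \tag{2.2}$$

A design $\xi=\{x_r,w_r\}_{r=1}^m$ consists of finitely many points of $\mathcal X$ and positive weights with sum one. With $F_r=F(x_r)$, its information matrix is

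$$M=M(\xi)=\sum_{r=1}^m w_rF_rF_r^T .$$

We allow a point to be listed more than once. This does not affect optimality, since merging repeated points leaves $M$ unchanged.

Fix a vector $c\ne0$ and put

$$\rho=\rho(\xi)=\begin{cases}(c^TM^-c)^{-1/2},& c\in\operatorname{Range}(M),\\ 0,&\text{otherwise},\end{cases}$$

where $M^-$ is any generalized inverse. A design is *locally $c$-optimal* if it minimizes $c^TM^-c$ subject to $c\in\operatorname{Range}(M)$, that is, if $\rho(\xi)$ is positive and maximal.

For every design there is a vector $d$ such that

$$Md=\rho^2c,\qquad c^Td=1. \tag{2.3}$$

Indeed, if $c=Mh$, then $c^TM^-c=c^Th=h^TMh>0$, and we take $d=h/(c^Th)$. Otherwise $c$ is not orthogonal to the kernel of the symmetric matrix $M$, and we take $d$ in that kernel. Writing $|\cdot|$ for the Euclidean norm, we obtain from (2.3)

$$\sum_{r=1}^m w_r|F_r^Td|^2=d^TMd=\rho^2. \tag{2.4}$$

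**3. Elfving's theorem by two sums of squares.** The generalized Elfving set is

$$\mathcal R_k=\operatorname{conv}\{F(x)\varepsilon\mid x\in\mathcal X,\ \varepsilon\in\mathbb R^k,\ |\varepsilon|=1\}. \tag{3.1}$$

We say that $\xi$ *represents* a point $z$ if

$$z=\sum_{r=1}^m w_rF_r\varepsilon_r\qquad\text{for some unit vectors }\varepsilon_1,\dots,\varepsilon_m\in\mathbb R^k. \tag{3.2}$$

By the definition of a convex hull, $\mathcal R_k$ is the set of points represented by some design.

The interior and the boundary $\partial\mathcal R_k$ are taken in the linear span of $\mathcal R_k$. If some design has a nonsingular information matrix, this span is $\mathbb R^p$ and the words have their usual meaning. In the remaining case the convention is necessary (see Section 4.2).

The convex set $\mathcal R_k$ contains a basis of its span together with the negatives of the basis vectors, and hence a neighborhood $U$ of the origin in that span. Consequently,

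$$\text{a convex combination of points of }\mathcal R_k\text{ with positive weight on }0\text{ is an interior point,} \tag{$*$}$$

because the combination stays in $\mathcal R_k$ when $0$ is replaced by any point of $U$.

LEMMA 3.1. *Let $\xi$ be any design and $\rho=\rho(\xi)$.*

(a) *If $\xi$ represents $\gamma c$ with $\gamma>0$, then $\gamma\le\rho$.*

(b) *The point $\rho c$ belongs to $\mathcal R_k$. If it is a boundary point, then $\xi$ represents it.*

PROOF. (a) Let $\gamma c=\sum_r w_rF_r\varepsilon_r$ as in (3.2). By (2.4) and $c^Td=1$,

$$0\le\sum_{r=1}^m w_r|F_r^Td-\gamma\varepsilon_r|^2=\rho^2-2\gamma\,d^T(\gamma c)+\gamma^2=\rho^2-\gamma^2. \tag{3.3}$$

(b) Since $0$ is an interior point, we may assume $\rho>0$. Write $F_r^Td=\rho a_r\varepsilon_r$ with $a_r\ge0$ and $|\varepsilon_r|=1$. Then $\sum_r w_ra_r^2=1$ by (2.4), and (2.3) becomes

$$\rho c=\sum_{r=1}^m w_ra_r\,F_r\varepsilon_r+\delta\cdot0,\qquad \delta:=1-\sum_{r=1}^m w_ra_r=\frac12\sum_{r=1}^m w_r(1-a_r)^2. \tag{3.4}$$

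This is a convex combination of points of $\mathcal R_k$. If it lies on the boundary, then $\delta=0$ by $(*)$. Hence every $a_r$ equals $1$, and (3.4) is the required representation. □

The theorem of Dette and Holland-Letz now follows, together with the value of the optimal variance.

THEOREM 3.2. *In a model with information (2.1), a design $\xi=\{x_r,w_r\}_{r=1}^m$ is locally $c$-optimal if and only if there are a number $\gamma>0$ and unit vectors $\varepsilon_r=(\varepsilon_{1r},\dots,\varepsilon_{kr})^T$, $r=1,\dots,m$, with*

$$\gamma c=\sum_{r=1}^m w_r\sum_{\ell=1}^k\varepsilon_{\ell r}f_\ell(x_r)\in\partial\mathcal R_k. \tag{3.5}$$

*In this case $c^TM^-(\xi)c=\gamma^{-2}$.*

PROOF. Let $\xi$ be optimal and put $\gamma=\rho(\xi)>0$. By part (b) of the lemma, $\gamma c\in\mathcal R_k$. No point $tc$ with $t>\gamma$ lies in $\mathcal R_k$, since by part (a) a design representing it would be better than $\xi$. Thus $\gamma c$ is a boundary point, and part (b) gives (3.5).

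Conversely, assume (3.5). By $(*)$, no point $tc$ with $t>\gamma$ lies in $\mathcal R_k$. Parts (b) and (a), in this order, therefore give

$$\rho(\eta)\le\gamma\le\rho(\xi)\qquad\text{for every design }\eta .$$

So $\xi$ is optimal, and the choice $\eta=\xi$ shows that $\rho(\xi)=\gamma$. □

For heteroscedastic regression it remains only to insert (2.2).

COROLLARY 3.3. *For normal responses with mean $\mu(x,\theta)$ and variance $\sigma^2(x,\theta)$, let $\mathcal R_2$ be the set (3.1) formed from (2.2). A design $\{x_r,w_r\}_{r=1}^m$ is locally $c$-optimal if and only if*

$$\gamma c=\sum_{r=1}^m w_r\left\{\varepsilon_{1r}\frac{\nabla_\theta\mu(x_r,\theta)}{\sigma(x_r,\theta)}+\varepsilon_{2r}\frac{\nabla_\theta\sigma^2(x_r,\theta)}{\sqrt2\,\sigma^2(x_r,\theta)}\right\}\in\partial\mathcal R_2$$

*for some $\gamma>0$ and some numbers with $\varepsilon_{1r}^2+\varepsilon_{2r}^2=1$, $r=1,\dots,m$.*

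REMARK 3.4. The following observation is not used above, but explains why the value of $k$ plays no part in the proof. The set $\mathcal R_k$ is the classical Elfving set of the rank-one model with design points $(x,\varepsilon)$, $|\varepsilon|=1$, and regression vectors $F(x)\varepsilon$. Every design for that model has the form $\xi_\varepsilon=\{(x_r,\varepsilon_r),w_r\}_{r=1}^m$, and

$$\rho(\xi)=\max_{\varepsilon_1,\dots,\varepsilon_m}\rho(\xi_\varepsilon). \tag{3.6}$$

To see this, note that (2.3) gives $h^TMh=\rho^2+(h-d)^TM(h-d)$ whenever $c^Th=1$. Thus (2.3) identifies $\rho^2$ as the minimum of $h^TMh$ over these $h$. Since $M(\xi)-M(\xi_\varepsilon)$ is nonnegative definite, $\rho(\xi_\varepsilon)\le\rho(\xi)$. If the $\varepsilon_r$ are chosen so that $F_r^Td=|F_r^Td|\varepsilon_r$, then $M(\xi_\varepsilon)d=M(\xi)d=\rho^2c$, and equality holds.

By (3.6), $\xi$ is optimal exactly when some $\xi_\varepsilon$ is optimal. Theorem 3.2 is therefore equivalent to its special case $k=1$, applied to the enlarged design space.

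**4. Examples.** The first example shows the identity (3.4) at work and includes an Elfving set that is not closed. The second concerns the definition of the boundary.

4.1. *A linear model with log-linear variance.* Consider normal responses with

$$\mu(x,\theta)=\theta_1x,\qquad \sigma^2(x,\theta)=\exp\{\sqrt2\,\theta_2(1-x)\},\qquad x\in\mathcal X=[0,1],$$

at the nominal value $\theta_2=0$. Here $F(x)=\operatorname{diag}(x,1-x)$, and $\mathcal R_2$ is the square $|z_1|+|z_2|\le1$. Its vertices come from $x=0$ and $x=1$, while the ellipses with $0<x<1$ lie in its interior.

Take $c=(1,7)^T$. The design with equal weights at $x_1=1$ and $x_2=0$ has $\rho=1/10$, $a_1=1/5$ and $a_2=7/5$, so (3.4) reads

$$\frac1{10}\,c=\frac1{10}\binom10+\frac7{10}\binom01+\frac15\binom00 .$$

The positive weight on the origin shows that this design is not optimal. The design with weights $1/8$ and $7/8$ at the same points represents the boundary point $c/8$. It is optimal by Theorem 3.2, with variance $64$ instead of $100$.

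If $\mathcal X$ is replaced by $(0,1)$, then $\mathcal R_2$ is the open square. No design represents a boundary point, and Theorem 3.2 shows that no optimal design exists.

4.2. *A model with a degenerate Elfving set.* Let $p=2$, $k=1$, $\mathcal X=[1,2]$, $f_1(x)=(x,0)^T$ and $c=(1,0)^T$. Then $\mathcal R_1=[-2,2]\times\{0\}$, and all its points are boundary points in the topology of $\mathbb R^2$. The design concentrated at $x=1$ represents $c$, but has variance $1$, whereas the design concentrated at $x=2$ has variance $1/4$.

Thus, for an Elfving set that does not span $\mathbb R^p$, the sufficiency statement fails if the boundary is taken in $\mathbb R^p$. The necessity statement remains true under that reading and follows from Theorem 3.2. The restriction to boundary points within the span is implicit in the proof of Dette and Holland-Letz (2009), whose equation (3.7) uses a supporting hyperplane that avoids the origin.
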